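# Nested Set-Membership Particle Filter: Finite-Sample Variance Reduction with an Optimal Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**—Distributed particle filtering is studied for $N\ge2$ sensors with conditionally independent measurements, a commonly known model, and a shared random seed. The set-membership constrained particle filter of Farahmand, Roumeliotis, and Giannakis lowers an approximation of the bootstrap variance, provided that the likelihood is peaky and avoids the tail of the prior. A filter based on nested local sets is developed here, whose analysis needs neither these conditions nor the approximation. Take any importance density that the sensors can agree on with finitely many bits, and let $R<\infty$ be the second moment of its weights, averaged over data drawn from the model. For test functions bounded by one, the standard bound $4R/M$ on the averaged per-step error variance is replaced by $10R^{1-1/N}/M$, for every $M$. On average, the filter retains at most $M$ particles and broadcasts $\mathcal O(MN^2\log N)$ additional bits. Conversely, for $R\ge N^N$ and $B\ge1$, there is a model with bootstrap second moment at most $R$ in which every $B$-bit protocol has error variance at least a constant times $\min\{1,R^{1-1/N}/(NB)\}$. For fixed $N$, this determines the minimax error in that range up to constants. A time-uniform bound is also obtained for strongly mixing dynamics. The savings concern particles and communication, not local computation.

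**Index Terms**—Particle filter, sensor network, set-membership, finite-sample analysis, communication complexity.

## I. INTRODUCTION

Consider a group of sensors that must track a target without pooling their measurements. A shared random seed lets them generate the same particles, so a particle filter (PF) can be run by communicating weights alone. Accurate measurements make this expensive. Most particles then receive negligible weight, yet the network pays for each of them.

The set-membership constrained (SMC) PF of [13] addresses this by intersecting local boxes and favoring particles inside the intersection. Its main result, [13, Prop. 1], gives an $\mathcal O(\epsilon)$ variance reduction relative to the bootstrap PF (B-PF). That result assumes that the box has prior mass at most $\epsilon$, that the likelihood is small outside the box, and that the likelihood is not in the tail of the prior. It also assumes that an approximate variance formula is accurate. The accompanying convergence results require exact weights.

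Later work approximates the joint likelihood by a basis expansion [17], or adapts a Gaussian importance density through consensus [16]. The propagation of errors caused by compression and by gossip is analyzed in [21] and [10]. In the centralized setting, [1] bounds the finite-sample error by the second moment $R$ of the weights, while [25] treats low observation noise for a structured class of models. These results do not determine how much variance reduction is possible when the likelihoods are arbitrary and every bit is counted.

The closest results on that question come from communication complexity. If $N$ parties hold independent subsets of a $J$-element set, then testing for a common element takes about $J^{1-1/N}+N$ bits in the worst case, up to logarithmic factors [12]; see [2], [5] for two parties, and [23] for finding the intersection. The exponent obtained below is a counterpart of theirs. Here, however, the inputs are dependent, the likelihoods are general, and the goal is to estimate a posterior mean to arbitrary accuracy. A related two-party estimation problem is treated in [14], where the expectation is taken over independent draws from two distributions rather than under their normalized pointwise product.

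The first contribution of this paper is a nested set-membership (NSM) PF, which turns the factor $R$ into $R^{1-1/N}$ in the data-averaged per-step error bound (Proposition 1). It can follow any adaptation that ends with an agreed importance density, including that of SMC-PF. Its cost in bits per particle is independent of $R$ and of the dimensions of the state and data. In particular, it strengthens [13, Prop. 1] under the likelihood conditions of that result, and retains a gain when they are dropped (Corollary 1). For strongly mixing dynamics, a version of the bound holds uniformly in time (Proposition 3).

The second contribution is a converse for all interactive protocols (Proposition 2). For fixed $N$ and $R\ge N^N$, it matches the upper bound in both $R$ and the number of bits, with no logarithmic gap.

Section II states the problem, and Section III describes the communication model. Section IV develops the filter, Section V analyzes its performance, and Section VI concludes.

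## II. PRELIMINARIES AND PROBLEM STATEMENT

A Markov state $\mathbf x_k$ is observed by $N\ge2$ sensors. Given the state trajectory, their measurements $\mathbf y_k^n$ are independent across sensors and time, with densities $p(\mathbf y_k^n|\mathbf x_k)$.

Until Section V-C, a single time step is considered, as in [13, Sec. V-A]. The law inherited from step $k-1$ is regarded as the true law of $\mathbf x_{k-1}$. Write $\mathbf x:=(\mathbf x_{k-1},\mathbf x_k)$, let $p(\mathbf x)$ be its prior density, and drop the time index. Densities are relative to $\sigma$-finite measures on Euclidean spaces, so discrete components are allowed. With $g_n(\mathbf x):=p(\mathbf y^n|\mathbf x)$, the posterior is

$$q(\mathbf x)=\frac{p(\mathbf x)\prod_{n=1}^Ng_n(\mathbf x)}{p(\mathbf y)}.$$

A filter provides each sensor with a probability measure $\hat Q$. The estimate of $I_\phi:=\int\phi q\,d\mathbf x$ is then $\hat I_\phi:=\hat Q(\phi)$. The figure of merit is the PF error variance of [13, (19)], maximized over test functions and over sensors:

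$$V:=\max_{\text{sensors}}\ \sup_{|\phi|\le1}E\big[(\hat I_\phi-I_\phi)^2\big].\tag{1}$$

The expectation is over the filter's randomness and over data drawn from the model. The supremum allows $\phi$ to depend measurably on both $\mathbf x$ and $\mathbf y$.

For a possibly data-adapted importance density $\pi$, define

$$\rho_\pi:=\int\frac{q^2}{\pi}\,d\mathbf x\ge1,\qquad R_\pi:=E[\rho_\pi].$$

Let $V_\pi$ denote (1) for the usual weighted average of $M$ independent draws from $\pi$. Subscript $0$ refers to B-PF, for which $\pi=p$. Averaging [1, Thm. 2.1] over the data gives $V_\pi\le4R_\pi/M$.

This dependence on $R_\pi$ is sharp. Suppose that $R_\pi<\infty$, that $\pi$ does not vary with $M$, and that some coordinate of $\mathbf x$ has a prior without atoms. Let $\phi=\pm1$ according to whether this coordinate exceeds its posterior median. Conditionally on the data and on $\pi$, the variable $\sqrt M(\hat I_\phi-I_\phi)$ is asymptotically normal with variance $\rho_\pi$ [1, (2.3)]. Fatou's lemma therefore yields

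$$\liminf_{M\to\infty}MV_\pi\ge R_\pi.\tag{2}$$

SMC-PF multiplies the transition density by $\epsilon\in(0,1)$ outside a box $\mathcal B$, and renormalizes it. The likelihood conditions of [13] can be stated as follows, where A2 and A3 must hold for each ancestor $\mathbf x_{k-1}$.

**A1.** $p^2(\mathbf y|\mathbf x_k)\le\epsilon$ for $\mathbf x_k\notin\mathcal B$.

**A2.** $\int_{\mathcal B}p(\mathbf x_k|\mathbf x_{k-1})\,d\mathbf x_k\le\epsilon$.

**A3.** $\int_{\mathcal B}p^2(\mathbf y|\mathbf x_k)p(\mathbf x_k|\mathbf x_{k-1})\,d\mathbf x_k\ge C_A$ for some $C_A\gg\epsilon$.

Under A1–A3, the inequalities [13, (25)–(26)] give

$$\rho_{\rm SMC}\le\epsilon'\rho_0,\qquad\epsilon':=\frac{2\epsilon(1+1/C_A)}{1-\epsilon}.\tag{3}$$

A fourth assumption in [13] converts (3) into a comparison of approximate variances. The goal here is a stronger bound on the actual error (1), valid for every $M$.

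## III. DISTRIBUTED PF

All sensors know the model and share a random seed that is independent of the data. Private randomness, if any, is included in the seed.

A *protocol* is an almost surely finite sequence of broadcast bits. The seed and the earlier bits determine who speaks next, and when to stop. Each bit may also depend on the speaker's measurement. The cost is the expected number of bits.

On a connected network, a broadcast can be relayed once along each link of a spanning tree, or spread by max-consensus. Conversely, any network scheme whose transmissions are scheduled by the seed and earlier messages is a protocol.

For a fixed seed, the data that produce a given transcript $\tau$ form a product set

$$\mathcal Y_\tau^1\times\cdots\times\mathcal Y_\tau^N,\tag{4}$$

because each bit constrains only its sender's measurement.

An *adaptation* is a protocol whose seed and transcript determine an importance density $\pi$. Sending nothing and taking $\pi=p$ is the *null adaptation*. The box construction of [13], with finitely encoded corners, is another example. So is any Gaussian adaptation that ends with agreement on finitely encoded parameters.

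## IV. NESTED SET MEMBERSHIP-BASED ADAPTATION

The idea is to draw particles from the geometric mean of $N$ local densities. Such particles can be selected through membership tests, without transmitting their locations. Geometric means are a standard fusion rule [3], and mixtures of local posteriors serve as importance densities in [4]. Selecting shared random points under the graph of a density follows [7] and [20].

### A. Posterior Density Factorization

Suppose that an adaptation has ended with transcript $\tau$. Define

$$\kappa_n(\mathbf x):=\int_{\mathcal Y_\tau^n}p(\mathbf y^n|\mathbf x)\,d\mathbf y^n.$$

These functions are known to all sensors. Hence, sensor $n$ can form $f_n$, where

$$f_1:=p\,g_1\prod_{n=2}^N\kappa_n,\qquad f_n:=\frac{\pi g_n}{\kappa_n}\mathbb 1_{\{\kappa_n>0\}}\quad(n\ge2).$$

Set $a_n:=\int f_n\,d\mathbf x$ and $q_n:=f_n/a_n$. Under the null adaptation $\kappa_n\equiv1$, and $q_n$ is just the local posterior $p(\mathbf x|\mathbf y^n)$.

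**Lemma 1.** *If $R_\pi<\infty$, then almost surely $0<a_n<\infty$ for all $n$, and*

$$\prod_{n=1}^Nq_n=Z\,\pi^{N-1}q\quad\text{a.e.},\qquad Z:=\frac{p(\mathbf y)}{\prod_na_n}.\tag{5}$$

*Moreover, $E[1/Z]\le1$.*

*Proof:* Fix the seed of the adaptation. There are countably many transcripts, and given $\tau$, the number $a_n$ depends only on $\mathbf y^n$. Tonelli's theorem and conditional independence give

$$\int_{\mathcal Y_\tau^1}a_1\,d\mathbf y^1=\int p\prod_{n=1}^N\kappa_n\,d\mathbf x=\Pr(\tau),\qquad\int_{\mathcal Y_\tau^n}a_n\,d\mathbf y^n\le1\quad(n\ge2).\tag{6}$$

Thus every $a_n$ is almost surely finite.

The probability that the transcript is $\tau$ and that the state lies in $\{\kappa_n=0\}$ equals $\int_{\{\kappa_n=0\}}p\prod_l\kappa_l\,d\mathbf x=0$. Almost surely, then, $q$ vanishes a.e. on this set. Consequently $\prod_nf_n=p(\mathbf y)\pi^{N-1}q$ a.e. Since $\rho_\pi<\infty$, the density $\pi$ is positive a.e. on $\{q>0\}$. Hence all $a_n$ are positive, and (5) follows.

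Finally, (4) and (6) imply

$$E[1/Z]\le\sum_\tau\prod_{n=1}^N\int_{\mathcal Y_\tau^n}a_n\,d\mathbf y^n\le\sum_\tau\Pr(\tau)=1.$$

Averaging over the seed completes the proof. $\square$

### B. Local Set Selection

For the rest of this section, the data and the adaptation are held fixed, and finite-valued versions of the $q_n$ are used.

Let $M\ge1$ be an integer. An unused part of the seed specifies a Poisson process $\Phi$ of points $z=(\mathbf x,t)$, $t>0$, with intensity $M\,d\mathbf x\,dt$. Each point carries its own sequence of independent uniform marks. Sensor $n$ defines the nested local sets

$$\mathcal E^n(s):=\{z\in\Phi:s_n(z)\le s\},\qquad s_n(z):=\log_2\frac{t}{q_n(\mathbf x)}.$$

Because $q_n$ integrates to one,

$$E|\mathcal E^n(s)|=M2^s.\tag{7}$$

The scores $s_n$ are quantized with subtractive dither. Given a mark $u_n(z)\in[0,1)$, let $\hat s_n(z)$ be the smallest number $(i+u_n(z))/N$, $i\in\mathbb Z$, that is at least $s_n(z)$. The integer $i$ is the *level* of $z$ at sensor $n$. Infinite scores remain infinite.

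The global set and the weights are

$$\mathcal E:=\Big\{z\in\Phi:\sum_n\hat s_n(z)\le0\Big\},\qquad w(z):=\left(\frac{t\,2^{-\sum_n\hat s_n(z)/N}}{\pi(\mathbf x)}\right)^{N-1}.\tag{8}$$

A low score at one sensor can thus offset a high score at another, which a single intersection of local sets does not allow.

Let $\gamma:=(\prod_nq_n)^{1/N}$. For fixed $(\mathbf x,t)$ with $\gamma(\mathbf x)>0$, the errors $\hat s_n-s_n$ are independent and uniform on $[0,1/N)$. The law of $D:=2^{-\sum_n(\hat s_n-s_n)}$ therefore does not depend on $(\mathbf x,t)$. Also $D\le1$, and $E[D]\ge2^{-1/2}$ by Jensen's inequality. In these terms, (8) reads

$$z\in\mathcal E\iff t\le D^{1/N}\gamma(\mathbf x),\qquad w(z)=\left(\frac{D^{1/N}\gamma(\mathbf x)}{\pi(\mathbf x)}\right)^{N-1}.\tag{9}$$

The arithmetic-geometric mean inequality gives $\int\gamma\,d\mathbf x\le1$, so that $E|\mathcal E|\le M$.

### C. Global Set Determination

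Two sets can be intersected with a number of bits linear in their sizes [8]; see also [15]. A short proof of the version needed here is included. Its coloring step is a standard reconciliation device [22].

**Lemma 2.** *There is an absolute constant $K_0$ with the following property. Let two sensors hold sets of at most $K$ points each, where $K\ge K_0$ is a known integer and the points carry unused marks. By exchanging $\mathcal O(K)$ bits and only deleting points, both can reduce their sets to the intersection, except with probability at most $K^{-2}$. The bit bound holds also upon failure.*

*Proof:* Use $r_*:=\lceil\log_2K\rceil$ rounds, and set $d_r:=K/r^2$. In round $r$, a fresh mark assigns each point uniformly to one of $24K$ bins. Each sensor forms the binary vector of the bins occupied by its current set.

Color all binary vectors of length $24K$ so that distinct vectors within Hamming distance $4d_r$ receive different colors. A greedy coloring needs at most

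$$\sum_{i\le4d_r}\binom{24K}{i}\le(6er^2)^{4d_r}$$

colors. The sensors exchange the colors of their vectors. Each looks for a vector of the received color within distance $2d_r$ of its own, and at most one such vector exists. If one is found, the sensor deletes its points in the bins that this vector marks as empty. The total cost is at most $2\sum_{r\le r_*}[1+4d_r\log_2(6er^2)]=\mathcal O(K)$.

Consider an ideal run in which the true vectors are always used. Common points are never deleted. Call round $r$ *good* if each sensor begins it with at most $d_r$ non-common points. Round 1 is good. In a good round the vectors differ in at most $2d_r$ positions, so the actual run follows the ideal run while the rounds are good.

Given the bins of one sensor's points, the other's non-common points survive independently, each with probability at most $1/24$. Since $d_{r+1}\ge d_r/4$, Chernoff's bound shows that a good round is followed by a bad one with probability at most $2(e/6)^{d_r/4}\le2\cdot2^{-d_r/4}$. At the end of the ideal run, the expected number of non-common points is at most $2K\,24^{-r_*}\le2K^{-3}$. The failure probability is therefore at most

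$$2r_*2^{-K/(4r_*^2)}+2K^{-3},$$

which is below $K^{-2}$ for large $K$. $\square$

For each $j\ge1$, let marks independent of the dither assign to $z$ a label $h_j(z)$, uniform on $\{1,\dots,M\}\times\{0,1\}^{(N-1)j}$. The global set is found in three steps.

**GS1)** For all $j\ge1$, each sensor $n$ broadcasts the pair $(j,h_j(z))$ for every point of $\mathcal A_{n,j}:=\mathcal E^n(1-j)\setminus\mathcal E^n(-j)$. Each sensor $m$ then forms the candidate list $\mathcal L_m:=\bigcup_j\mathcal L_{m,j}$, where

$$\mathcal L_{m,j}:=\{z\in\Phi:-j<s_m(z)\le(N-1)j,\ (j,h_j(z))\text{ was broadcast}\}.$$

**GS2)** The list sizes are broadcast. For $m=2,\dots,N$ in turn, sensors $1$ and $m$ apply Lemma 2 to their current lists, with $K_m:=K_0+NM+|\mathcal L_1|+|\mathcal L_m|$ computed from the original sizes. This sweep is performed twice.

**GS3)** Each sensor orders its remaining points by $t$, and broadcasts their levels. It then evaluates (8) on its list.

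**Lemma 3.** *For any probability densities $q_1,\dots,q_N$, steps GS1–GS3 cost at most $C_1MN^2\log N$ bits on average, where $C_1$ is an absolute constant. Except with probability at most $1/M$, every sensor obtains $\mathcal E$ and all its weights.*

*Proof:* Let $z\in\mathcal E$, so that $\sum_ns_n(z)\le0$. Its smallest score lies in $(-j,1-j]$ for some $j\ge1$, and hence $(j,h_j(z))$ is broadcast. For every $m$,

$$-j<s_m(z)\le-\sum_{l\ne m}s_l(z)<(N-1)j.$$

Thus $\mathcal E\subseteq\bigcap_m\mathcal L_m$.

If no application of Lemma 2 fails, the first sweep gives this intersection to sensor 1, and the second gives it to everyone. GS3 then supplies all that (8) requires. The failure probability is at most $2(N-1)/(NM)^2\le1/M$.

Turning to the cost, (7) gives $E|\mathcal A_{n,j}|=M2^{-j}$. A point of $\mathcal L_{m,j}$ either belongs to some $\mathcal A_{n,j}$, or shares its label with a different point that does. The second factorial moment measure of a Poisson process is the product of its intensity with itself [18]. Therefore

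$$E|\mathcal L_{m,j}|\le NM2^{-j}\left(1+\frac{E|\mathcal E^m((N-1)j)|}{M2^{(N-1)j}}\right)=2NM2^{-j}.\tag{10}$$

In GS1, each sensor sorts its pairs by the first component of the label, and conveys that component using $M$ separator bits in total. Each pair then needs one flag bit, $j$ bits for $j$ in unary, and $(N-1)j$ further bits. The mean cost per sensor is

$$M+M\sum_{j\ge1}2^{-j}(1+Nj)=2(N+1)M.$$

By (10), $E[K_m]=\mathcal O(NM)$, so GS2 costs $\mathcal O(N^2M)$ bits, including the sizes sent in unary.

In GS3, the level of a point in $\mathcal L_{m,j}$ has magnitude at most $N^2j+2$. A self-delimiting code describes it with $\mathcal O(j+\log N)$ bits. Summing against (10) over $m$ and $j$ gives $\mathcal O(MN^2\log N)$. Lists only shrink in GS2, so this bound also covers failures. $\square$

### D. Distributed NSM-PF

Table I collects the steps. If the lists in GS3 have different lengths, or if the weights do not have a finite positive sum, the sensor outputs a fixed point mass. Its output is thus always a probability measure.

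**Table I. One step of NSM-PF**

| Step | Operation |
|---|---|
| S1 | Run any adaptation, possibly the null one, to obtain $\pi$. |
| S2 | At each sensor $n$, form $q_n$ and its nested local sets. |
| S3 | Run GS1–GS3 to obtain $\mathcal E$ and the weights in (8). |
| S4 | Output $\hat Q=\sum_{z\in\mathcal E}w(z)\delta_{\mathbf x}\big/\sum_{z\in\mathcal E}w(z)$. |

**Remark 1.** (Computational Cost) Listing a local set amounts to rejection sampling under an envelope of $q_n$, and may take far more than $M$ likelihood evaluations. The normalizers $a_n$ must also be computed, as must the $\kappa_n$ after a non-null adaptation. Local computations are assumed exact, and their cost is not bounded here.

## V. PERFORMANCE ANALYSIS

The per-step error is bounded first and compared with that of existing filters. A lower bound for all protocols follows, and then an extension to the full recursion.

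### A. Finite-sample analysis

**Proposition 1.** *Consider any model of Section II, any adaptation with $R_\pi<\infty$, and any $M\ge1$. The global set of NSM-PF has at most $M$ particles on average, and at most $C_1MN^2\log N$ bits are spent on average beyond the adaptation. Including the effects of quantization and of failures in GS2,*

$$V\le\frac{10\,R_\pi^{1-1/N}}{M}.\tag{11}$$

*Write $\|f\|_{2N}:=(\int|f|^{2N}q\,d\mathbf x)^{1/(2N)}$. For any possibly unbounded $\phi$ with $\|\phi\|_{2N}<\infty$ almost surely, any $\delta>0$, and any sensor,*

$$\Pr\Big(|\hat I_\phi-I_\phi|>\delta\,\|\phi-I_\phi\|_{2N}\Big)\le7(1+\delta^{-2})\frac{R_\pi^{1-1/N}}{M}.\tag{12}$$

*Proof:* The particle and bit counts were established in Section IV. Condition on the data and the adaptation, and define

$$S(f):=\frac{1}{MZ\,E[D]}\sum_{z\in\mathcal E}w(z)f(\mathbf x).$$

By Campbell's formulas [18], the mean and variance of a sum over a Poisson process are the integrals of the summand and of its square against the intensity. Integrating over $t$ by means of (9), and then using (5), gives

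$$E[S(f)]=\frac1Z\int\frac{\gamma^N}{\pi^{N-1}}f\,d\mathbf x=\int fq\,d\mathbf x,$$

$$\operatorname{Var}S(f)=\frac{E[D^{2-1/N}]}{M(E[D])^2}\int\frac{q^2f^2}{\gamma}\,d\mathbf x\le\frac{\sqrt2}{M}\int\frac{q^2f^2}{\gamma}\,d\mathbf x.\tag{13}$$

The last inequality uses $D^{2-1/N}\le D$ and $E[D]\ge2^{-1/2}$.

Set $\Gamma:=\int q^2/\gamma\,d\mathbf x$. Since $\int\gamma\,d\mathbf x\le1$, the Cauchy–Schwarz inequality gives $\Gamma\ge1$.

Let $I_\phi^\circ$ be the estimate that Table I produces from the true set $\mathcal E$ and its weights. Even when $\mathcal E$ is empty,

$$I_\phi^\circ-I_\phi=\big(S(\phi)-I_\phi\big)+I_\phi^\circ\big(1-S(1)\big).$$

For $|\phi|\le1$, (13) and the triangle inequality bound the mean square of this expression by $4\sqrt2\,\Gamma/M$. By Lemma 3, a sensor's actual estimate differs from $I_\phi^\circ$ with probability at most $1/M$, and its squared error never exceeds 4. Thus, conditionally,

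$$E\big[(\hat I_\phi-I_\phi)^2\big]\le\frac{4\sqrt2\,\Gamma+4}{M}\le\frac{10\,\Gamma}{M}.\tag{14}$$

It remains to average over the data and the adaptation. On $\{q>0\}$, (5) gives $q/\gamma=Z^{-1/N}(q/\pi)^{1-1/N}$. Hölder's inequality under $q$ yields

$$\int\frac{q^2f^2}{\gamma}\,d\mathbf x\le\bar\Gamma\,\|f\|_{2N}^2,\qquad\bar\Gamma:=Z^{-1/N}\rho_\pi^{1-1/N}.\tag{15}$$

In particular $\Gamma\le\bar\Gamma$. A second application of Hölder's inequality, together with Lemma 1, gives

$$E[\bar\Gamma]\le\big(E[1/Z]\big)^{1/N}\big(E[\rho_\pi]\big)^{1-1/N}\le R_\pi^{1-1/N}.\tag{16}$$

Combining (14) with (16) proves (11).

For (12), let $f:=\phi-I_\phi$. If GS2 succeeds, $S(1)\ge1/2$, and $|S(f)|\le\delta\|f\|_{2N}/2$, then the error $S(f)/S(1)$ has magnitude at most $\delta\|f\|_{2N}$. By (13), (15), and Chebyshev's inequality, the conditional probability that one of these three requirements fails is at most

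$$\frac{1+4\sqrt2\,(1+\delta^{-2})\bar\Gamma}{M}\le\frac{7(1+\delta^{-2})\bar\Gamma}{M}.$$

Now apply (16). $\square$

Inequality (12) covers the state estimate itself whenever the posterior has a finite moment of order $2N$. It measures the error relative to the spread of the posterior, however small that spread is.

**Corollary 1.** *Suppose that $R_0<\infty$ and that some state coordinate has a prior without atoms. Hold the adaptation fixed as $M$ varies.*

*i) For any adaptation with $R_\pi<\infty$, one has $\limsup_MV/V_\pi\le10R_\pi^{-1/N}$. In particular, the null adaptation gives $\limsup_MV/V_0\le10R_0^{-1/N}$ without A1–A3.*

*ii) If the adaptation is that of SMC-PF, and A1–A3 hold almost surely with fixed $\epsilon$ and $C_A$, then $V\le10(\epsilon'R_0)^{1-1/N}/M$ for all $M$, and*

$$\limsup_{M\to\infty}\frac{V}{V_0}\le10\,\epsilon'\,(\epsilon'R_0)^{-1/N}.$$

*Proof:* Divide (11) by the lower bound in (2). For ii), use also $R_{\rm SMC}\le\epsilon'R_0$, which follows from (3). $\square$

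Since $\epsilon'R_0\ge R_{\rm SMC}\ge1$, part ii) retains the order of gain in [13, Prop. 1]. It improves on it by the factor $(\epsilon'R_0)^{-1/N}$, which is small whenever the weights inside the box remain very uneven.

### B. Lower bound

The worst-case dependence on $R$ in (11) cannot be improved at comparable communication cost, even by methods that use no particles.

**Proposition 2.** *There is an absolute constant $c>0$ such that the following holds. For all $N\ge2$, $R\ge N^N$, and $B\ge1$, there is an $N$-sensor model with $R_0\le R$, and a function $\phi(\mathbf x)\in\{-1,1\}$, for which*

$$E\big[(\hat I_\phi-I_\phi)^2\big]\ge c\min\left\{1,\frac{R^{1-1/N}}{NB}\right\}$$

*for every protocol of cost at most $B$, and every estimate that a sensor forms from its measurement, the seed, and the transcript.*

The model is a planted version of the random sets in [12]. The use of convex concentration follows Sherstov's proof [24] of the gap-Hamming lower bound of [9]. The following form of Talagrand's inequality is needed [6, Ch. 7]. If $f$ is a convex, 1-Lipschitz function of independent $[0,1]$-valued variables, and $m$ is a median of $f$, then

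$$\Pr(|f-m|>s)\le4e^{-s^2/4},\qquad s>0.\tag{17}$$

**Lemma 4.** *Let $\mu_0$ be the law of $J$ independent Bernoulli$(\theta)$ variables, where $0<\theta<1$, and put $\sigma^2:=\theta(1-\theta)$. Let $\mu$ be any law on $\{0,1\}^J$, with covariance $\mathbf C$ and Kullback–Leibler divergence $\mathcal D$ from $\mu_0$. There is a matrix $\mathbf0\preceq\boldsymbol\Delta\preceq\mathbf I$ such that*

$$\mathbf C\succeq\sigma^2(\mathbf I-\boldsymbol\Delta),\qquad\operatorname{tr}\boldsymbol\Delta\le\frac{16}{\sigma}\sqrt{J(1+\mathcal D)}.$$

*Proof:* Take $\boldsymbol\Delta$ to be the positive part of $\mathbf I-\mathbf C/\sigma^2$, so that the matrix inequalities hold. Let $\mathbf P$ be the orthogonal projection onto its range, and let $r$ be its rank. The function $f(\mathbf v):=\|\mathbf P(\mathbf v-E_\mu\mathbf v)\|$ is convex and 1-Lipschitz, with

$$E_{\mu_0}[f^2]\ge\sigma^2r,\qquad E_\mu[f^2]=\operatorname{tr}(\mathbf{PC})\le\sigma^2r.$$

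Let $m$ be a median of $f$ under $\mu_0$. Integrating (17) gives $E_{\mu_0}(f-m)^2\le16$ and $E_{\mu_0}e^{(f-m)^2/8}\le5$. The entropy inequality $E_\mu h\le\mathcal D+\ln E_{\mu_0}e^h$ then gives $E_\mu(f-m)^2\le8(\mathcal D+\ln5)$. By the triangle inequality,

$$\sigma\sqrt r-\sqrt{\operatorname{tr}(\mathbf{PC})}\le4+\sqrt{8(\mathcal D+\ln5)}\le8\sqrt{1+\mathcal D}.$$

Multiply by $\sigma\sqrt r+\sqrt{\operatorname{tr}(\mathbf{PC})}\le2\sigma\sqrt J$. The left side becomes $\sigma^2r-\operatorname{tr}(\mathbf{PC})=\sigma^2\operatorname{tr}\boldsymbol\Delta$, which proves the claim. $\square$

*Proof of Proposition 2:*

*1) The model.* Set $\theta:=R^{-1/N}\le1/N$ and $\sigma^2:=\theta(1-\theta)$. Then $\sigma^2\ge\theta/2$ and $\sigma^{2N}\ge\theta^N/4$. For a large absolute constant $\lambda_0\ge2048$, let $J$ be the smallest even integer that is at least $\lambda_0\max\{R,NB/\theta\}$. The number $\lambda:=J\theta^N$ satisfies

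$$\lambda_0\le\lambda\le2\lambda_0\max\{1,NB/R^{1-1/N}\}.\tag{18}$$

The target is uniformly distributed over $J$ unit cells, independently of the past. Each sensor observes a vector $\mathbf y^n\in\{0,1\}^J$ of detections. The target's cell is always detected, while all other entries are independent false alarms of probability $\theta$. On cell $i$, let $\phi$ take the value $\phi_i$, which is $1$ for half of the cells and $-1$ for the rest.

Let $\xi_i:=\prod_ny_i^n$ and $T:=\sum_i\xi_i$. Write $\Pr_0$ and $E_0$ for the law under which all $NJ$ entries are independent Bernoulli$(\theta)$ variables. Under $\Pr_0$, the count $T$ is binomial with mean $\lambda$.

The true data law has density $T/\lambda$ relative to $\Pr_0$. The posterior is uniform over the $T$ cells detected by all sensors. Hence

$$I_\phi=\frac1T\sum_i\phi_i\xi_i,\qquad R_0=E[J/T]\le J/\lambda=R.$$

*2) Truncating the protocol.* Stop the protocol if it attempts to send more than $8B$ bits, and let $\mathcal G$ be the event that it finishes without being stopped. Markov's inequality gives $\Pr(\mathcal G^c)\le1/8$. By Chebyshev's inequality,

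$$\Pr\nolimits_0(\mathcal G^c)\le2\Pr(\mathcal G^c)+\Pr\nolimits_0(T<\lambda/2)\le\frac14+\frac4\lambda\le\frac12.$$

On $\mathcal G$, let the estimating sensor clip its estimate to $[-1,1]$, round it to the nearest multiple $\tilde I$ of $1/J$, and broadcast $\tilde I$. For each seed, the modified protocol has at most $e^\Lambda$ transcripts, where $\Lambda:=8B+1+\ln(2J+1)$.

Put $v:=J\theta$. Then $v\ge\lambda_0NB$ and $v\ge\lambda_0N^{N-1}\ge\lambda_0N^2/2$. Also $J\le v^2$, since $J\theta^2\ge\lambda\ge1$, and so $\ln(2J+1)\le4\sqrt v$. For sufficiently large $\lambda_0$, it follows that

$$\frac{N(N+\Lambda)}{J\sigma^2}\le2\left(\frac{11}{\lambda_0}+4\sqrt{\frac2{\lambda_0}}\right)\le\frac1{256^2}.\tag{19}$$

*3) The remaining uncertainty.* Under $\Pr_0$, condition on the seed and the modified transcript. By (4), the vectors $\mathbf y^n$ remain independent. Let $\mathcal D_n$ be the divergence of the conditional law of $\mathbf y^n$ from $\mu_0$. The sum $\sum_n\mathcal D_n$ is minus the logarithm of the transcript's probability given the seed. Its mean is thus an entropy, and

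$$E_0\sum_n\mathcal D_n\le\Lambda.\tag{20}$$

Let $\mathbf A_n$ be the conditional second moment matrix of $\mathbf y^n$. It dominates the conditional covariance, so Lemma 4 gives $\mathbf A_n\succeq\sigma^2(\mathbf I-\boldsymbol\Delta_n)\succeq\mathbf0$.

On $\mathcal G$, set $b_i:=\tilde I-\phi_i$ and $H:=\sum_ib_i\xi_i$. The $b_i$ are fixed by the conditioning, with $|b_i|\le2$ and $\sum_ib_i^2=J(1+\tilde I^2)\ge J$. Let $\mathbf b:=\sum_ib_i\mathbf e_i^{\otimes N}$, where $\mathbf e_i$ is the $i$th unit vector. The conditional mean of $H^2$ equals

$$\begin{aligned}\mathbf b^T\Big(\bigotimes_n\mathbf A_n\Big)\mathbf b&\ge\sigma^{2N}\,\mathbf b^T\Big(\bigotimes_n(\mathbf I-\boldsymbol\Delta_n)\Big)\mathbf b\\&\ge\sigma^{2N}\Big(\sum_ib_i^2-\sum_n\sum_ib_i^2\boldsymbol\Delta_n(i,i)\Big)\\&\ge\sigma^{2N}\Big(J-4\sum_n\operatorname{tr}\boldsymbol\Delta_n\Big).\end{aligned}$$

For the second inequality, note that the $\boldsymbol\Delta_n$ act on different tensor factors and hence commute. One can therefore apply $\prod_n(1-\alpha_n)\ge1-\sum_n\alpha_n$ to their eigenvalues $\alpha_n\in[0,1]$. Off-diagonal entries contribute nothing because $N\ge2$.

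Now average over $\mathcal G$. Lemma 4, the Cauchy–Schwarz inequality, (20), and (19) give

$$E_0[H^2\mathbb 1_{\mathcal G}]\ge\sigma^{2N}J\left(\frac12-64\sqrt{\frac{N(N+\Lambda)}{J\sigma^2}}\right)\ge\frac{\lambda}{16}.\tag{21}$$

*4) Returning to the true law.* Since $|H|\le2T$, one has $H^2\le16(T-\lambda)^4/\lambda^2$ whenever $T>2\lambda$. The fourth central moment of $T$ under $\Pr_0$ is at most $3\lambda^2+\lambda$. The event $\{T>2\lambda\}$ thus contributes at most 64 to the left side of (21).

Furthermore, $H=T(\tilde I-I_\phi)$ when $T>0$, and $H=0$ otherwise. Therefore

$$E\big[(\tilde I-I_\phi)^2\mathbb 1_{\mathcal G}\big]=E_0\left[\frac{H^2}{\lambda T}\mathbb 1_{\mathcal G\cap\{T>0\}}\right]\ge\frac{\lambda/16-64}{2\lambda^2}\ge\frac1{64\lambda}.$$

Clipping cannot increase the error, and rounding changes the estimate by at most $1/J$. Hence

$$E\big[(\hat I_\phi-I_\phi)^2\big]\ge\frac1{128\lambda}-\frac1{J^2}\ge\frac1{256\lambda}.$$

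The proposition now follows from (18). $\square$

Let $V^*(N,R,B)$ be the supremum, over $N$-sensor models with $R_0\le R$, of the infimum of (1) over protocols of cost at most $B$.

**Corollary 2.** *There are absolute constants $c,C>0$ such that, for $N\ge2$, $R\ge N^N$, and $B\ge1$,*

$$c\min\left\{1,\frac{R^{1-1/N}}{NB}\right\}\le V^*(N,R,B)\le C\min\left\{1,\frac{(N^2\log N)R^{1-1/N}}{B}\right\}.$$

*Proof:* The lower bound is Proposition 2. For the upper bound, apply Proposition 1 with the null adaptation and $M=\lfloor B/(C_1N^2\log N)\rfloor$. Combine this with the trivial bound $V\le4$, which also covers $M=0$. $\square$

**Remark 2.** Inexpensive adaptation alone cannot provide a comparable unconditional gain. Take the model of Proposition 2 with $B=R^{1-1/N}/N$, and any adaptation of cost at most $B/2$. If $R_\pi<\infty$, spend the other $B/2$ bits on NSM-PF. Propositions 1 and 2 then force $R_\pi\ge c_NR$ for large $R$, where $c_N>0$ depends only on $N$. By (2), ordinary sampling from $\pi$ has $\liminf_MMV_\pi\ge c_NR$ in this model, whereas $MV_0\le4R$.

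### C. Time-uniform analysis

The preceding results treat the inherited law as exact. To control accumulated errors, consider a time-invariant model for which some probability density $\nu$ and some $\eta\in(0,1)$ satisfy

$$\eta\,\nu(\mathbf x_k)\le p(\mathbf x_k|\mathbf x_{k-1})\le\eta^{-1}\nu(\mathbf x_k)\qquad\text{for all }\mathbf x_{k-1},\mathbf x_k.\tag{22}$$

Let $R_\nu$ be the value of $R_0$ when the prior of $\mathbf x_k$ is $\nu$. In general,

$$R_0=\int\frac{\int p(\mathbf x)p^2(\mathbf y|\mathbf x)\,d\mathbf x}{\int p(\mathbf x)p(\mathbf y|\mathbf x)\,d\mathbf x}\,d\mathbf y.$$

Hence the bootstrap factor at every step lies between $\eta^2R_\nu$ and $\eta^{-2}R_\nu$.

The recursion works with $\mathbf x=\mathbf x_k$, and starts from the true initial law $\hat Q_0$. At step $k$, sensor 1 propagates its own output $\hat Q_{k-1}$ through the dynamics to obtain a density $\hat p_k$. Steps S3–S4 are then run with a fresh seed and

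$$\pi=\nu,\qquad q_1\propto\hat p_kg_1,\qquad q_n\propto\nu g_n\quad(n\ge2).$$

Only sensor 1 uses the previous output, so a failure of GS2 does not desynchronize later steps. The stability argument below is the standard one of [11] and [19].

**Proposition 3.** *Suppose that (22) holds, that $R_\nu<\infty$, and that the data follow the model. The recursion costs at most $C_1MN^2\log N$ bits per step on average. If $V(k)$ denotes (1) relative to the exact posterior $p(\mathbf x_k|\mathbf y_{1:k})$, then*

$$\sup_{k\ge1}V(k)\le\frac{40\,\eta^{-14}R_\nu^{1-1/N}}{M}.$$

*Proof:* The cost follows from Lemma 3. Let $\tilde Q_j$ be the exact prediction and Bayes update of $\hat Q_{j-1}$, with density $\tilde q_j$. At step $j$, the product $\prod_nq_n$ is proportional to $\nu^{N-1}\tilde q_j$, and $\nu>0$ wherever $\tilde q_j>0$. This is all that the derivation of (14) requires.

Compare step $j$ with the null adaptation for prior $\nu$, whose quantities will carry the superscript $\nu$. By (22), $\tilde q_j\le\eta^{-2}q^\nu$ and $\gamma\ge\eta^{2/N}\gamma^\nu$. Thus $\Gamma\le\eta^{-5}\Gamma^\nu(\mathbf y_j)$. Moreover, the true marginal density of $\mathbf y_j$ is at most $\eta^{-1}$ times its density under prior $\nu$.

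Let $f$ be any function with $|f|\le1$ that is determined by the data $\mathbf y_{1:k}$ and the seeds before step $j$. The seed of step $j$ is independent of these, so (14) and (16) imply

$$E\big[(\hat Q_j(f)-\tilde Q_j(f))^2\big]\le\frac{10\,\eta^{-6}R_\nu^{1-1/N}}{M}=:\zeta^2.\tag{23}$$

Fix $k$, the data, and $|\phi|\le1$. Running the exact filter from a law $\mu$ at time $j$ produces at time $k$ the estimate $\Psi_j(\mu):=\mu(G_j\psi_j)/\mu(G_j)$, where

$$G_j(\mathbf x)\propto p(\mathbf y_{j+1:k}|\mathbf x_j=\mathbf x),\qquad\psi_j(\mathbf x):=E[\phi(\mathbf x_k)|\mathbf x_j=\mathbf x,\mathbf y_{j+1:k}].$$

By (22), $G_j$ can be scaled to take values in $[\eta^2,1]$. Given the data, the transition density from $\mathbf x_j$ to $\mathbf x_{j+1}$ is proportional to

$$p(\mathbf x_{j+1}|\mathbf x_j)\,p(\mathbf y_{j+1}|\mathbf x_{j+1})\,G_{j+1}(\mathbf x_{j+1}).$$

Again by (22), it dominates $\eta^2$ times a probability density that does not depend on $\mathbf x_j$. The oscillation of $\psi_j$ is therefore at most $2(1-\eta^2)^{k-j}$.

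Since $\Psi_j(\tilde Q_j)=\Psi_{j-1}(\hat Q_{j-1})$, the error at time $k$ telescopes as

$$\sum_{j=1}^k\big[\Psi_j(\hat Q_j)-\Psi_j(\tilde Q_j)\big]=\sum_{j=1}^k\frac{\hat Q_j(F_j)-\tilde Q_j(F_j)}{\hat Q_j(G_j)},$$

where $F_j:=G_j(\psi_j-\Psi_j(\tilde Q_j))$ satisfies $\tilde Q_j(F_j)=0$ and $|F_j|\le2(1-\eta^2)^{k-j}$.

By (23), the $j$th term has root mean square at most $2\eta^{-2}(1-\eta^2)^{k-j}\zeta$. These bounds sum to at most $2\eta^{-4}\zeta$, which proves the claim for sensor 1. For any other sensor only $\hat Q_k$ changes, and (23) applies to its output as well. $\square$

## VI. CONCLUSIONS

Nested local sets allow sensors with conditionally independent measurements to replace the weight second moment $R$ by $R^{1-1/N}$ in the data-averaged per-step error bound. The bound holds for every number of particles, counts every transmitted bit, and needs no peaky-likelihood condition. For fixed $N$ and $R\ge N^N$, the resulting trade-off between error and communication is minimax optimal up to constants. Under strong mixing, the same upper rate holds uniformly in time.

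The guaranteed gain diminishes as sensors are added, and the lower bound shows that this is unavoidable without further structure in the model. A factor of order $N^3\log N$ separates the two sides of Corollary 2. Closing that gap, and attaining the same rate with bounded local computation, remain open.
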